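# Lower Bounds on Overparameterization for Alternating Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many components randomly initialized alternating least squares (ALS) needs to decompose a third-order tensor of rank $r$. It is known that $O(r^2)$ components suffice under assumptions on the factors, and a COLT 2026 open problem asks for either an $o(r^2)$ upper bound or an $\Omega(r^{1+c})$ lower bound. We prove the lower bound for worst-case tensors. For every $c<1/3$ and every $r\le k\le r^{1+c}$, there is a rank-$r$ tensor of dimension polynomial in $r$ on which, with high probability, ALS with $k$ components never brings the relative error below an inverse polynomial. If the error may be exponentially small and the dimension exponentially large, this extends to every $k\le r^2/36$. ALS also fails with $(r-1)^2$ components on an orthogonally decomposable tensor that $r^2$ components fit in one sweep.

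## 1 Introduction

Decomposing a tensor into rank-one terms is a basic step in factor analysis and in learning latent variable models. The most common method in practice is alternating least squares, which cycles through the three factor matrices and solves for each one exactly (Kolda and Bader, 2009). Its local convergence is well studied (Uschmajew, 2012), but much less is known about its behavior from a random initialization. Sharan and Valiant (2017) observed that it often reaches poor solutions when the components have very different weights, and proposed an orthogonalized variant.

Another remedy is overparameterization, in which a tensor of rank $r$ is fitted with $k>r$ components. When $r$ is much smaller than the ambient dimension $n$, this is also a simple model of feature learning. Wang et al. (2020) showed that lazy training needs $\Omega(n^2)$ components for third-order tensors, whereas a modified gradient descent needs $O(r^{7.5}\log n)$ at fixed accuracy. They also exhibited a spurious local minimum of the symmetric model, without showing that a randomly initialized method reaches it. Arvanitakis, Srinivas and Vijayaraghavan (2025) then proved that $k=O(r^2)$ suffices for a version of ALS, under conditioning assumptions on the factors.

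Whether the quadratic dependence is necessary was left unresolved. Arvanitakis, Srinivas and Vijayaraghavan (2026) posed the problem of either proving global convergence with $k=o(r^2)$, or proving that $k=\Omega(r^{1+c})$ is necessary for some $c>0$. We are not aware of an earlier superlinear lower bound for randomly initialized ALS.

### 1.1 Our Contributions

We establish the second alternative for standard cyclic ALS with Gaussian initialization.

- **A superlinear lower bound with polynomial parameters.** For every $k$ between $r$ and $r^{4/3-o(1)}$, Theorem 1(i) gives a rank-$r$ tensor on which ALS fails with high probability. The dimension and the inverse of the error are polynomial in $r$, for each fixed exponent below $4/3$.
- **A quadratic lower bound for exact convergence.** Theorem 1(ii) covers every $k\le r^2/36$. Hence no choice of $k=o(r^2)$ makes ALS converge globally on all rank-$r$ tensors.
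- **A sharp example.** Theorem 2 shows failure at $k=(r-1)^2$ on an orthogonally decomposable tensor. Proposition 3 shows success for every $k\ge r^2$.

In each case the iterates converge to a point with positive loss, so further iterations do not help. The results do not cover tensors whose factors are both linearly independent and polynomially conditioned; see Section 4.2.

The existence of a bad local minimum is not enough for such results, since a random trajectory must be shown to reach it. We design the dominant part of the tensor so that the first sweep fits it almost exactly and uses up all $k$ components in doing so. The main technical step is a polynomial lower bound on the least singular values of two Khatri–Rao products whose factors are strongly dependent.

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\sigma(K)=\min_{\|v\|=1}\|Kv\|$. The columns of $X,Y,Z$ are $x_j,y_j,z_j$, and $[\![X,Y,Z]\!]=\sum_j x_j\otimes y_j\otimes z_j$.

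The Khatri–Rao product $Y\odot Z$ has columns $y_j\otimes z_j$. Its Gram matrix is $(Y^\top Y)\circ(Z^\top Z)$, where $\circ$ is the entrywise product. Unfoldings are indexed so that $[\![X,Y,Z]\!]_{(1)}=X(Y\odot Z)^\top$, and likewise in the other modes.

## 2 Background

**Alternating least squares.** Given $T\in\mathbb R^{n\times n\times n}$, ALS minimizes $\|T-[\![X,Y,Z]\!]\|^2$ over $X,Y,Z\in\mathbb R^{n\times k}$. It starts from $Y_0,Z_0$ with independent $N(0,1)$ entries. A *sweep* performs the updates
$$X\leftarrow T_{(1)}\big((Y\odot Z)^\top\big)^{+},\qquad Y\leftarrow T_{(2)}\big((X\odot Z)^\top\big)^{+},\qquad Z\leftarrow T_{(3)}\big((X\odot Y)^\top\big)^{+}$$
in this order, each using the latest factors. We denote the result of $t$ sweeps by $(X_t,Y_t,Z_t)$.

When the Khatri–Rao products have full column rank, rescaling columns of the current factors only rescales columns of the later factors. The fitted tensors are unchanged.

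**Regular triples.** Fix subspaces $V_1,V_2,V_3$ and $B\ge2$. A triple $\theta=(X,Y,Z)$ with columns in $V_1,V_2,V_3$ is called *$B$-regular* if $\|\theta\|\le B$,
$$\min\{\sigma(Y\odot Z),\ \sigma(X\odot Z),\ \sigma(X\odot Y)\}\ge 1/B, \tag{1}$$
and
$$\|R_{(1)}(Y\odot Z)\|+\|R_{(3)}(X\odot Y)\|\ge \|R\|/B\quad\text{for all }R\in V_1\otimes V_2\otimes V_3. \tag{2}$$

Condition (1) says that no component is redundant in any of the three updates. Condition (2) is a Polyak–Łojasiewicz inequality. Every triple within distance $1/(12B^2)$ of a $B$-regular triple is $2B$-regular.

## 3 Failure of Alternating Least Squares

### 3.1 An Informal Analysis

Let $T=T_0+\varepsilon e_{s+1}^{\otimes3}$, where $T_0=\sum_{i\le s}e_i^{\otimes 3}$ and $\varepsilon$ is small. Take $k=s^2$.

After the first two updates, the columns of $X$ and $Y$ lie almost in $\mathbb R^s$. The $s^2$ products $x_j\otimes y_j$ then essentially form a basis of $\mathbb R^s\otimes\mathbb R^s$. The third update therefore fits $T_0$, using $s^2$ components where $s$ would have been enough.

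Let $\alpha,\beta,\gamma\in\mathbb R^k$ be the $(s+1)$-th rows of $X,Y,Z$. The next update gives
$$\alpha=\varepsilon\,G^{-1}(\beta\circ\gamma),\qquad G=(Y\odot Z)^\top(Y\odot Z).$$
If no component is redundant, $G^{-1}$ is bounded. Each of the three rows is then replaced by a bounded multiple of the product of the other two. They collapse to zero, and the last term of $T$ is never learned.

To make this rigorous, we must prove that no component is redundant, quantify this, and handle values of $k$ that are not squares.

### 3.2 Main Results

**Theorem 1.** *Fix $c\in(0,1/3)$. There is a constant $C$ such that the following holds for all sufficiently large $r$. Suppose that either*

*(i) $r\le k\le r^{1+c}$ and $Q=r^C$, or*

*(ii) $r\le k\le r^2/36$ and $Q=\exp(Cr^4\log r)$.*

*Then, for every $n\ge Q$, there is a tensor $T\in\mathbb R^{n\times n\times n}$ of rank $r$ such that, with probability at least $1-1/r$, the iterates of ALS with $k$ components converge and*
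$$\|T-[\![X_t,Y_t,Z_t]\!]\|\ge \|T\|/Q\quad\text{for all }t\ge1.$$

Since $k\ge r$, the global minimum of the loss is zero. The tensor is deterministic and does not depend on the initialization.

The next result concerns the example of Section 3.1 and holds in every dimension.

**Theorem 2.** *Let $s<r\le n$ and $k=s^2\ge r$, and let*
$$T=\sum_{i\le s}e_i^{\otimes3}+\varepsilon\sum_{s<i\le r}e_i^{\otimes3}.$$
*With probability tending to one as $\varepsilon\to0$, the iterates of ALS converge and the loss tends to $(r-s)\varepsilon^2$.*

Taking $s=r-1$ gives failure at $k=(r-1)^2$. This is nearly the largest possible value, by the following qualitative counterpart of the result of Arvanitakis et al. (2025).

**Proposition 3.** *Let $T=\sum_{i\le r}a_i\otimes b_i\otimes c_i$, where each of the three families of factors is linearly independent. If $k\ge r^2$ and $n\ge k+r$, then almost surely the loss is zero after one sweep.*

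Both theorems rely on the following lemma. Given $V_1,V_2,V_3\subset\mathbb R^n$, we split an iterate into its *active part* $\theta$ and its *small part* $\omega$. These are obtained by projecting the columns onto the $V_i$ and the $V_i^\perp$, respectively.

**Lemma 4.** *There is an absolute constant $c_0$ with the following property. Let $T=T_0+E$, where $T_0\in V_1\otimes V_2\otimes V_3$, $E\in V_1^\perp\otimes V_2^\perp\otimes V_3^\perp$ and $\|E\|\le1$. Let $\theta_*$ be $B$-regular with $[\![\theta_*]\!]=T_0$. Suppose that, after some sweep,*
$$\|\theta-\theta_*\|\le B^{-c_0}\quad\text{and}\quad\|\omega\|\le B^{-c_0}.$$
*Then all later least squares problems have unique solutions, the iterates converge, and the fitted tensor converges to $T_0$.*

The proof bounds the path length of the active part under a perturbation of higher order in the small part. Kumar and Haupt (2025) use an argument of this form for gradient flow near sparse saddle points, over a finite horizon. Here the small part contracts, so the bound holds for all time. All proofs are in Appendix B.

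## 4 A Hard Tensor for Every Number of Components

In high dimension, the first two updates act on each component separately, as steps of the tensor power method. We construct a tensor for which the resulting products $x_j\otimes y_j$ lie in a space of dimension exactly $k$ that contains every slice.

### 4.1 The Construction

Set
$$N=\lceil\sqrt k\rceil,\quad d=\lfloor\sqrt{N^2-k}\rfloor,\quad p=N^2-k-d^2,\quad N_1=N+d,\quad N_2=N-d.$$
Then $k=N_1N_2-p$ and $p\le 2d\le 2\sqrt{2N}$. Also, $N\ge\sqrt r$ is large.

In case (i), fix $\beta\in(0,1/6)$ with $(1+c)(3/2+3\beta)<2$, and let $q=\lceil N^{1/2+3\beta}\rceil$. In case (ii), let $q=2$.

Call the last $q$ rows and the last $q$ columns of an $N_1\times N_2$ matrix *weak*, and the others *strong*. Call the first $2p$ columns *special*. Let $S_1,\dots,S_m$ be the following matrices.

- **Pair slices:** $e_{2i-1}\otimes e_{2i-1}+e_{2i}\otimes e_{2i}$, for $i\in[p]$.
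- **Single slices:** $e_a\otimes e_{\min(a,N_2-q)}$, for each strong row $a>2p$.
- **Probes:** $e_a\otimes e_b$, whenever column $b$ is weak, or row $a$ is weak and column $b$ is not special.

Let $\widehat T=\sum_i S_i\otimes e_i$. It has at most $N_1+2qN$ nonzero entries, which is at most $r-1$ in both cases. All slices lie in the $k$-dimensional space
$$W=\{S: S_{2i-1,2i}=S_{2i,2i-1}\text{ for all }i\in[p]\}.$$
The pair slices adjust the dimension to exactly $k$. The probes will ensure that no component is redundant.

Let $D_\eta$ multiply the weak coordinates by $\eta$ and leave the strong ones unchanged, in either mode. Define
$$T=T_0+E,\qquad T_0=\sum_i (D_\eta S_iD_\eta)\otimes e_i,\qquad E=\frac{\varepsilon}{\sqrt{r'}}\sum_{i=1}^{r'}e_{r+i}^{\otimes3}, \tag{3}$$
where $\eta,\varepsilon\in(0,1)$ are chosen later. We take $V_1=\mathbb R^{N_1}$, $V_2=\mathbb R^{N_2}$ and $V_3=\mathbb R^m$, each inside the first $r$ coordinates of $\mathbb R^n$.

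The rank of $T$ does not depend on the nonzero weights. It is at most $r$ for $r'=1$, at least $r$ for $r'=r$, and grows by at most one when $r'$ does. We choose $r'\in[r]$ so that it equals $r$.

Let $g_j\in\mathbb R^{N_2}$ and $\zeta_j\in\mathbb R^m$ be the projections of the $j$-th columns of $Y_0$ and $Z_0$ onto $V_2$ and $V_3$. With $S(\zeta)=\sum_i\zeta(i)S_i$, put
$$x_j^\eta=S(\zeta_j)D_\eta g_j,\qquad y_j^\eta=S(\zeta_j)^\top D_\eta^2x_j^\eta. \tag{4}$$
A special column occurs only in its pair slice. Hence $y_j^\eta(b)=\zeta_j(i)x_j^\eta(b)$ for $b\in\{2i-1,2i\}$, which gives $x_j^\eta\otimes y_j^\eta\in W$.

When these $k$ products form a basis of $W$, there is a unique $Z^\eta$ with $[\![X^\eta,Y^\eta,Z^\eta]\!]=\widehat T$. These definitions also make sense for $\eta=0$.

**Lemma 5.** *With probability at least $1-1/(2r)$, the triple $(X^0,Y^0,Z^0)$ is defined and $P$-regular. Here $P=r^{O(1)}$ in case (i) and $P=\exp(O(r^4\log r))$ in case (ii).*

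The difficulty is that $Z^0$ is a rational function of high degree of all the columns of $X^0$ and $Y^0$. General anti-concentration bounds therefore give only the exponential estimate of case (ii). For case (i), we use the fact that at $\eta=0$ the weak coordinates are conditionally Gaussian given the other coordinates.

### 4.2 Additional Discussion

**The limit is a local minimum.** Split the loss into the eight blocks determined by $V_i$ and $V_i^\perp$. Near the limit in Lemma 4, the three blocks with exactly one small factor contribute at least $\|\omega\|^2/(4B^2)$. The block with three small factors contributes at least $\|E\|^2-2\|\omega\|^3$. Thus the loss is at least $\|E\|^2$ in a neighborhood of the limit.

**What is not proved.** The decompositions behind Theorem 1 have linearly dependent factors. The factors in Theorem 2 are orthonormal, but we do not show that $\varepsilon$ can be inverse polynomial there. It therefore remains possible that $o(r^2)$ components suffice for independent, polynomially conditioned factors, or for smoothed instances. Our results also do not cover gradient descent, or the variant of ALS that updates all three factors simultaneously.

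## 5 Conclusion

We showed that randomly initialized ALS needs $\Omega(r^2)$ components to converge globally on every rank-$r$ tensor. Even for inverse polynomial accuracy in polynomial dimension, no exponent below $4/3$ suffices. The obstruction is the mechanism that makes $r^2$ components succeed: one exact least squares solve fits a tensor with whatever basis is available. When it fits only the dominant part, no component is left for the remainder.

Two questions remain. One is whether the polynomial lower bound can be raised from exponent $4/3$ to $2$. The other is whether the Khatri–Rao products in Theorem 2 are polynomially conditioned.

## Appendix A. Key Lemmata

**Lemma 6.** *Let $f$ be a polynomial of degree $D\ge1$ in independent standard Gaussians. Suppose the squares of its degree-$D$ coefficients sum to at least one. Then $\mathbb P(|f|\le t)\le C_0Dt^{1/D}$, where $C_0$ is an absolute constant.*

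*Proof.* Carbery and Wright (2001) prove that $\mathbb P(|f|\le t(\mathbb Ef^2)^{1/2})\le C_0Dt^{1/D}$. The top-degree coefficients of $f$ are also its top-degree coefficients in the basis of monic Hermite polynomials. These are orthogonal and have norm at least one, so $\mathbb Ef^2\ge1$. ∎

The next lemma is the main probabilistic estimate. Its proof groups vectors by how spread out they are, an idea familiar from Rudelson and Vershynin (2008). For a linear map $\Gamma$, $\|\Gamma\|$ denotes the Euclidean norm of its array of coefficients.

**Lemma 7.** *Fix $\beta>0$ and $A\ge1$. There is $A'$ such that the following holds for large $N$. Let $k\le N^2$, $N^\beta L\le h\le N$ and $h^3u\le k/2$. Let $\phi_j\in\mathbb R^f$ and $w_j\in\mathbb R^u$, for $j\in[k]$, be fixed vectors of norm at most $N^A$. Assume that:*

*(a) $[k]$ is covered by $L$ sets $J$, for each of which the matrix $(\phi_j)_{j\notin J}$ is square with least singular value at least $N^{-A}$;*

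*(b) for every unit $v\in\mathbb R^u$, at least $k/2$ indices satisfy $|\langle v,w_j\rangle|\ge N^{-A}$.*

*Let $\xi_j\sim N(0,I_h)$ be independent. With probability at least $1-N^{-3}$,*
$$\max_j\big\|(\kappa_jI-\Gamma(w_j))\xi_j-\Psi\phi_j\big\|\ge N^{-A'}\max(\|\kappa\|_\infty,\|\Gamma\|) \tag{5}$$
*for all $\kappa\in\mathbb R^k$, all $\Psi\in\mathbb R^{h\times f}$, and all linear maps $\Gamma$ from $\mathbb R^u$ to traceless $h\times h$ matrices. The case $u=0$ is allowed.*

*Proof.* Normalize so that $\max(\|\kappa\|_\infty,\|\Gamma\|)=1$. Put $H_j=\kappa_jI-\Gamma(w_j)$ and $\tau=N^{-10A}$. Let $\rho_i$ be the total number of singular values of $H_1,\dots,H_k$ that exceed $\tau^i$.

*Step 1: choosing a scale.* Since $\Gamma(w_j)$ is traceless, $\|H_j\|^2=h\kappa_j^2+\|\Gamma(w_j)\|^2$. Some entry of $\Gamma$ is a linear form of norm at least $\|\Gamma\|/h$. Hence (b) gives, for $i\ge0$,
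$$\|\Gamma\|\ge\tau^i\ \Longrightarrow\ \rho_{i+1}\ge k/2. \tag{6}$$
If $\|\kappa\|_\infty=1$, then some $H_j$ has spectral norm at least one. In either case, $1\le\rho_1\le\rho_2\le\dots\le N^3$.

Let $m_0=\lceil6/\beta\rceil$. Some $i\in\{1,5,\dots,4m_0-3\}$ satisfies $\rho_{i+4}\le N^{\beta/2}\rho_i$. So every normalized pair lies in one of at most $m_0N^3$ classes
$$\mathcal K(i,\rho)=\{(\kappa,\Gamma):\rho_i=\rho,\ \rho_{i+4}\le R\},\qquad R=N^{\beta/2}\rho.$$

A nonempty class has $R\ge h$. Indeed, if a member has $\|\Gamma\|\ge\tau^{i+3}$, then $R\ge k/2\ge h^3u\ge h$ by (6). Otherwise some $|\kappa_j|$ equals one, and all $h$ singular values of that $H_j$ exceed $\tau$.

*Step 2: covering a class.* Partition $\mathcal K(i,\rho)$ according to the following data.

- Whether $\|\Gamma\|<\tau^{i+3}$, and if not, the cell containing $\Gamma$ in a grid with cells of diameter $\tau^{i+3}$. In the second case, $\Gamma$ has at most $h^2u\le R/h$ parameters.
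- The set $J_0$ of indices for which $H_j$ has at least $h/2$ singular values above $\tau^{i+4}$. Note that $|J_0|\le2R/h$.
- The values $\kappa_j$ for $j\in J_0$, to precision $\tau^{i+3}$.

There are at most $\exp(O(R\log N/h))$ pieces, with a constant depending on $A$ and $\beta$.

Let $(\kappa,\Gamma)$ and $(\kappa',\Gamma')$ lie in one piece. Then $\|\Gamma(w_j)-\Gamma'(w_j)\|\le2N^A\tau^{i+3}$. For $j\notin J_0$, each of $H_j$ and $H_j'$ has norm at most $\tau^{i+4}$ on a subspace of dimension greater than $h/2$. Applying both to a unit vector in the intersection gives
$$|\kappa_j-\kappa_j'|\le2\tau^{i+4}+2N^A\tau^{i+3}.$$
Hence $\|H_j-H_j'\|_2\le\tau^{i+2}$ for every $j\in[k]$. Fix one representative of each piece.

*Step 3: the probability for one representative.* We may assume $\max_j\|\xi_j\|\le N$, which fails with exponentially small probability. Suppose that the left side of (5) is at most $\tau^{i+2}$ for some member of a piece and some $\Psi$. Then it is at most $2N\tau^{i+2}$ for the representative.

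Choose a set $J$ from (a) that accounts for at least $\rho/L$ of the representative's singular values above $\tau^i$. Let $\Psi_0$ solve $\Psi_0\phi_j=H_j\xi_j$ for $j\notin J$. By (a), $\|\Psi-\Psi_0\|_2\le2N^{A+2}\tau^{i+2}$. Therefore
$$\|H_j\xi_j-\Psi_0\phi_j\|\le4N^{2A+2}\tau^{i+2}\le\tau^{i+1}\quad\text{for all }j\in J.$$

The matrix $\Psi_0$ is independent of $(\xi_j)_{j\in J}$. In the singular bases of the $H_j$, this event confines at least $\rho/L$ independent standard Gaussians to intervals of length $2\tau$. Its probability is at most $\tau^{\rho/L}$.

*Step 4: the union bound.* We have $1\le R/h\le N^{-\beta/2}\rho/L$. For large $N$, each class therefore contributes at most
$$\exp(O(R\log N/h))\,\tau^{\rho/L}\le\tau^{\rho/(2L)}\le\tau^{N^{\beta/2}/2}.$$
Summing over the classes proves the lemma with $A'=40Am_0$. ∎

## Appendix B. Proofs Omitted from Sections 3 and 4

### B.1 Proof of Lemma 4

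All $O(1)$ exponents in this proof are absolute and independent of $c_0$. Write $\theta=(X_a,Y_a,Z_a)$ and $\omega=(X_s,Y_s,Z_s)$. Suppose that $\theta$ is $2B$-regular and $\|\omega\|\le1$.

The Gram matrix of the $X$-update is
$$G=(Y_a^\top Y_a+Y_s^\top Y_s)\circ(Z_a^\top Z_a+Z_s^\top Z_s)=G_a+\Delta,$$
where $G_a$ is the Gram matrix of $Y_a\odot Z_a$. We have $G_a\succeq I/(4B^2)$ and $\|\Delta\|\le B^{O(1)}\|\omega\|^2$. Also, $\Delta\succeq0$ by the Schur product theorem. Thus $G$ is invertible and the update is
$$X_a\leftarrow (T_0)_{(1)}(Y_a\odot Z_a)G^{-1},\qquad X_s\leftarrow E_{(1)}(Y_s\odot Z_s)G^{-1}. \tag{7}$$
The other two updates have the same form.

Let $\mathcal A$ denote one sweep of ALS for $T_0$ alone. Each of its three updates fixes $\theta_*$ and is $B^{O(1)}$-Lipschitz on the ball of radius $1/(12B^2)$ around $\theta_*$. By (7), there is an absolute $c_1$ such that, if $\|\theta-\theta_*\|$ and $\|\omega\|$ are at most $B^{-c_1}$, then both the sweep for $T$ and the sweep for $T_0$ keep the active part in this ball. Moreover, the result $(\theta^+,\omega^+)$ of the sweep for $T$ satisfies
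$$\|\theta^+-\mathcal A(\theta)\|+\|\omega^+\|\le B^{O(1)}\|\omega\|^2. \tag{8}$$

We next show that $\mathcal A$ contracts the error $e(\theta)=\|T_0-[\![\theta]\!]\|$. Let $\delta=\|\mathcal A(\theta)-\theta\|$. Each update exactly minimizes a quadratic, so (1) gives
$$e(\theta)^2-e(\mathcal A(\theta))^2\ge\delta^2/(4B^2).$$

The $X$-gradient of $e^2$ vanishes after the first update, and the $Z$-gradient vanishes after the third. Both points are within $\delta$ of $\theta$, and the gradient is $B^{O(1)}$-Lipschitz on the ball. Hence both gradients at $\theta$ have norm at most $B^{O(1)}\delta$. Applying (2) to the residual gives $e(\theta)\le B^{O(1)}\delta$. Thus, for an absolute $c_2$,
$$e(\mathcal A(\theta))\le(1-B^{-c_2})e(\theta),\qquad \|\mathcal A(\theta)-\theta\|\le2Be(\theta). \tag{9}$$

Count sweeps from the one in the hypothesis, and let $c_0$ be large. As long as $\|\theta_t-\theta_*\|\le B^{-c_1}$, inequalities (8) and (9) give $\|\omega_t\|\le2^{-t}B^{-c_0}$ and
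$$e(\theta_{t+1})\le(1-B^{-c_2})e(\theta_t)+B^{O(1)}\|\omega_t\|^2.$$
Since the initial error is at most $B^{O(1)-c_0}$, summing gives $\sum_te(\theta_t)\le B^{O(1)-c_0}$. Using (8) and (9) again,
$$\sum_t\|\theta_{t+1}-\theta_t\|\le B^{O(1)-c_0}.$$

For large enough $c_0$, the iterates therefore never leave the ball of radius $B^{-c_1}$. They converge, with $e(\theta_t)\to0$ and $\omega_t\to0$. ∎

### B.2 Proof of Theorem 2

Let $T_0=\sum_{i\le s}e_i^{\otimes3}$ and $V_i=\mathbb R^s$. Consider the first sweep for $T_0$. Where its three Gram matrices are invertible, the normal equations express its output $\theta_*$ as a rational function of $(Y_0,Z_0)$. The three Khatri–Rao products of $\theta_*$ are $s^2\times s^2$ matrices. We claim that these three matrices and the three Gram matrices are almost surely invertible.

It suffices to find one complex point at which this holds, keeping ordinary transposes in the normal equations. For $a\in\mathbb Z_s$, let $v_a=(e^{2\pi\mathrm i\,al/s})_{l\in[s]}$. Then
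$$T_0=s^{-2}\sum_{a,b\in\mathbb Z_s}v_a\otimes v_b\otimes v_{-a-b}.$$
Any two of the indices $a$, $b$, $-a-b$ range over $\mathbb Z_s^2$ exactly once. So all three Khatri–Rao products of this decomposition are invertible, and hence so are their Gram matrices. Take its last two factors, padded with zeros, as $(Y_0,Z_0)$. The sweep returns the same decomposition, which proves the claim.

Invertibility of $X\odot Y$ implies both $[\![\theta_*]\!]=T_0$ and (2). Thus $\theta_*$ is almost surely $B$-regular for some finite $B$.

The first sweep for $T$ is continuous in $\varepsilon$ at zero. Hence, almost surely, the hypothesis of Lemma 4 holds for all sufficiently small $\varepsilon$. Dominated convergence completes the proof. ∎

### B.3 Proof of Proposition 3

Consider the pairs $x=T(\cdot,g,\zeta)$, $y=T(x,\cdot,\zeta)$. Given $x=\sum\alpha_ia_i$ and $y=\sum\beta_ib_i$ with all $\langle a_i,x\rangle$ and $\beta_i$ nonzero, we obtain this pair by choosing
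$$\langle c_i,\zeta\rangle=\beta_i/\langle a_i,x\rangle,\qquad \langle b_i,g\rangle=\alpha_i/\langle c_i,\zeta\rangle.$$
So there are $g_j\in\operatorname{span}(b_i)$ and $\zeta_j\in\operatorname{span}(c_i)$ such that every $x_j$ is nonzero and the $k$ products $x_j\otimes y_j$ span $\operatorname{span}(a_i)\otimes\operatorname{span}(b_i)$.

Since $n\ge k+r$, we can add components orthogonal to these spans so that $Y_0^\top Y_0$ and $Z_0^\top Z_0$ are positive multiples of $I$. At this initialization, the first two Gram matrices are diagonal and invertible, and $X_1\odot Y_1$ has rank $r^2$. By rationality, it has rank $r^2$ almost surely. The third update then fits $T$ exactly. ∎

### B.4 Proof of Lemma 5

We drop the superscript $0$. An event is called *typical* if it has probability $1-O(N^{-3})$. We use a bounded number of such events, which suffices because $N\ge\sqrt r$. Typically, all the Gaussian variables are at most $N$ in absolute value, so $\|X\|,\|Y\|\le N^{O(1)}$.

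**Step 1: the product $X\odot Y$.** Use the entries in
$$\mathcal C=([N_1]\times[N_2])\setminus\{(2i,2i-1):i\in[p]\}$$
as coordinates on $W$. Let $M$ be the $k\times k$ matrix whose $j$-th column is $(x_j(a)y_j(b))_{(a,b)\in\mathcal C}$. Its columns are independent.

For a strong row $a$, let $i(a)$ be the pair or single slice meeting that row, and let $b(a)$ be the column in which it does so. Write $\zeta_{ab}$ for the variable of the probe $e_a\otimes e_b$. Omitting $j$, equation (4) becomes
$$x(a)=\begin{cases}\zeta(i(a))\,g(b(a)),&a\text{ strong},\\[2pt] \sum_{b\text{ strong, not special}}\zeta_{ab}\,g(b),&a\text{ weak},\end{cases}
\qquad
y(b)=\begin{cases}\sum_{a:\,b(a)=b}\zeta(i(a))\,x(a),&b\text{ strong},\\[2pt] \sum_{a\text{ strong}}\zeta_{ab}\,x(a),&b\text{ weak}.\end{cases}\tag{10}$$

Each $x(a)y(b)$ is a nonzero homogeneous polynomial of degree five with integer coefficients. We claim that each of its monomials determines the cell $(a,b)\in\mathcal C$.

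- If $b$ is weak, the monomial contains exactly one probe variable from a weak column. This determines $b$ and the whole factor coming from $y(b)$. The remaining factor determines $a$.
- If $b$ is strong, the factor from $y(b)$ is $\zeta(i')^2g(b)$. The repeated variable identifies $i'$, and hence the slice $i$ used by $x(a)$. The two $g$-variables then determine $(a,b)$, unless $i=i'$ is a pair slice. In that case the only ambiguity is between $(2i-1,2i)$ and $(2i,2i-1)$, and the latter is not in $\mathcal C$.

Thus Lemma 6 applies to every unit linear combination of these polynomials.

Consider a fixed square submatrix of $M$. Conditioning on its other columns, each column is within $N^{-40}$ of their span with probability $O(N^{-8})$. The least singular value is at least $k^{-1/2}$ times the smallest of these distances. Hence
$$\text{a fixed square submatrix of }M\text{ has }\sigma\ge N^{-41}\text{ with probability }1-O(N^{-6}). \tag{11}$$

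In particular, typically $\sigma(X\odot Y)\ge N^{-41}$ and $Z$ is defined. Its $i$-th row is $M^{-1}$ applied to the coordinate vector of $S_i$. The slices are $0/1$ matrices with disjoint supports, so $\|Z\|\le N^{O(1)}$ and $\sigma(Z^\top)\ge1/\|M\|_2\ge N^{-O(1)}$.

**Step 2: condition (2).** Write $R=R'+R''$, where $R'\in W\otimes V_3$ and
$$R''=\sum_{i\le p}(e_{2i-1}\otimes e_{2i}-e_{2i}\otimes e_{2i-1})\otimes t_i.$$
Since $X\odot Y$ has range $W$, we have $\|R_{(3)}(X\odot Y)\|\ge N^{-41}\|R'\|$.

By Lemma 6, typically every $|y_j(2i)|$ is at least $N^{-O(1)}$. Therefore
$$\|R''_{(1)}(Y\odot Z)\|^2=\sum_{j,i}\big(y_j(2i-1)^2+y_j(2i)^2\big)\langle t_i,z_j\rangle^2\ge N^{-O(1)}\|R''\|^2.$$
Together with $\|R'_{(1)}(Y\odot Z)\|\le N^{O(1)}\|R'\|$, these inequalities give (2) with $B=N^{O(1)}$.

It remains to bound $\sigma(X\odot Z)$ and $\sigma(Y\odot Z)$. For $\kappa\in\mathbb R^k$, define linear maps on $W$ by
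$$\Psi_\kappa(x_j\otimes y_j)=\kappa_jx_j,\qquad \Phi_\kappa(x_j\otimes y_j)=\kappa_jy_j.$$
Since $S_i=\sum_jz_j(i)\,x_j\otimes y_j$,
$$\|(X\odot Z)\kappa\|^2=\sum_i\|\Psi_\kappa(S_i)\|^2,\qquad \|(Y\odot Z)\kappa\|^2=\sum_i\|\Phi_\kappa(S_i)\|^2. \tag{12}$$

**Step 3: the remaining products in case (i).** Let $h=\lceil N^{1/2-\beta}\rceil$, and fix a set $\mathcal I$ of $h$ weak rows. Let $F\subset\mathcal C$ consist of the cells with a weak row and a non-special column, together with the cells with a row in $\mathcal I$ and a special column. Then $|F|\ge qN/2$.

Condition on all variables except the probe variables in the rows $\mathcal I$. By (10), this fixes $y_j$ and all coordinates of $x_j$ outside $\mathcal I$. The restriction of $x_j$ to $\mathcal I$ equals $\gamma_j\xi_j$. Here the $\xi_j\sim N(0,I_h)$ are independent, and $\gamma_j$ is the norm of $g_j$ on the strong non-special columns. Typically, $N^{-O(1)}\le\gamma_j\le N^{O(1)}$.

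Set
$$\phi_j=\gamma_j^{-1}\big(x_j(a)y_j(b)\big)_{(a,b)\in\mathcal C\setminus F},\qquad w_j=(y_j(1),\dots,y_j(2p)),\qquad u=2p.$$
These vectors are fixed by the conditioning. We check that they typically satisfy the hypotheses of Lemma 7.

- Cover $[k]$ by $L\le3N^{1/2-3\beta}$ fixed sets of size $|F|$. Condition (a) follows from (11).
- For large $N$, we have $h\ge N^\beta L$ and $h^3u=O(N^{2-3\beta})\le k/2$.
- The coordinates of $w_j$ are distinct cubic monomials. By Lemma 6, there is an absolute $t_0>0$ with $\mathbb P(|\langle v,w_j\rangle|\ge t_0)\ge3/4$ for every unit $v$. Slabs in $\mathbb R^u$ have VC dimension $O(u)=O(k^{1/4})$. By the uniform convergence theorem of Vapnik and Chervonenkis (1971), all their empirical frequencies are within $1/4$ of their probabilities, except with probability $e^{-\Omega(k)}$. This gives (b).

Thus (5) typically holds. Let $\kappa$ be arbitrary, and put $\nu=\|(X\odot Z)\kappa\|$.

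Expand $\Psi_\kappa(x_j\otimes y_j)=\kappa_jx_j$ in the coordinates $\mathcal C$, keep the output coordinates in $\mathcal I$, and divide by $\gamma_j$. The cells outside $F$ contribute $\Psi\phi_j$, for a matrix $\Psi$ independent of $j$. The cells of $F$ in special columns contribute a bilinear expression in $(w_j,\xi_j)$. The other cells of $F$ are probes, on which $\Psi_\kappa$ has norm at most $\nu$ by (12). Hence
$$\big\|\kappa_j\xi_j-\widetilde\Gamma(w_j)\xi_j-\Psi\phi_j\big\|\le N^{O(1)}\nu\quad\text{for all }j,$$
for a linear map $\widetilde\Gamma$ into $h\times h$ matrices.

Write $\widetilde\Gamma(w)=\Gamma(w)+\langle\ell,w\rangle I$ with $\Gamma$ traceless, and put $\bar\kappa_j=\langle\ell,w_j\rangle$. Applying (5) to $\kappa-\bar\kappa$ gives $\|\kappa-\bar\kappa\|\le N^{O(1)}\nu$.

Regard $\ell$ as a vector supported on the special columns. Then $\Psi_{\bar\kappa}(S)=S\ell$ for all $S\in W$. Using only the pair slices in (12),
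$$\|\ell\|\le\|(X\odot Z)\bar\kappa\|\le N^{O(1)}\nu.$$
Therefore $\|\kappa\|\le N^{O(1)}\nu$, that is, $\sigma(X\odot Z)\ge N^{-O(1)}$.

For $Y\odot Z$, let $\mathcal I$ be a set of $h$ weak columns, and let $F$ consist of all cells in weak columns. Condition on all variables except the probe variables in the columns $\mathcal I$. By (10), the restriction of $y_j$ to $\mathcal I$ is $\|D_0x_j\|\xi_j$, and all other coordinates of $x_j$ and $y_j$ are fixed. Every cell of $F$ is now a probe. The same argument, with $\Phi_\kappa$, $\gamma_j=\|D_0x_j\|$ and $u=0$, gives $\sigma(Y\odot Z)\ge N^{-O(1)}$.

**Step 4: the remaining products in case (ii).** We first prove that they almost surely have full column rank. As is usual for secant varieties (Abo, Ottaviani and Peterson, 2009), we do so by placing the points in special position.

Let $\mathcal V=\{(x,y):x\otimes y\in W\}$. Every point of $\mathcal V$ with nonzero coordinates has the form (10).

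- For pair $i$, take $\zeta(i)=y(2i)/x(2i)$ and solve for $g$.
- For any other strong column $b$, take $g(b)=\sum_{b(a)=b}x(a)^2/y(b)$ and $\zeta(i(a))=x(a)/g(b)$.
- Each weak coordinate is then a nonzero linear form in its own probe variables.

These points are dense in $\mathcal V$.

Consider linear maps $\Psi:W\to\mathbb R^{N_1}$ that vanish on all slices and satisfy $x_j\wedge\Psi(x_j\otimes y_j)=0$ for all $j$. This is a linear system in $\Psi$ whose coefficients are polynomial in the points. If it has only the zero solution for one list of at most $k$ points of $\mathcal V$, then by density the same holds almost surely. By (12), $X\odot Z$ then has full column rank. The same reasoning applies to $\Phi$ and $Y\odot Z$.

We use two facts about a linear map $A$ from a subspace $U$ to its ambient space.

- **(F1)** If $A$ vanishes on given independent $u_1,u_2\in U$, then $\dim U-1$ conditions of the form $Av\in\mathbb Rv$ force $A=0$. Indeed, take a hyperplane of $U$ containing $u_1$ but not $u_2$, and use a basis of it whose sum is $u_1$.
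- **(F2)** In general, $\dim U+1$ such conditions force $A$ to be a scalar on $U$. Use a basis and its sum.

Write $O_i=e_{2i-1}\otimes e_{2i}+e_{2i}\otimes e_{2i-1}$ and $v_i=e_{2i-1}+e_{2i}$.

*The map $\Phi$.* For each row $a$, let $U_a=\{y:e_a\otimes y\in W\}$. The map $\Phi(e_a\otimes\cdot)$ vanishes on the two weak columns. By (F1), $\dim U_a-1$ points force it to vanish on $U_a$.

Only the values $\Phi(O_i)$ remain. The points $(v_i,v_i)$ and $(v_i,v_i+e_{N_2})$ force $\Phi(O_i)$ to be parallel to two independent vectors, and hence zero. The number of points used is
$$(N_1N_2-2p-N_1)+2p\le k.$$

*The map $\Psi$.* For each non-special column $b$, the map $\Psi(\cdot\otimes e_b)$ vanishes on the two weak rows. By (F1), $N_1-1$ points force it to vanish.

For each column $b$ of pair $i$, (F2) uses $N_1$ points to force $\Psi(x\otimes e_b)=\lambda_bx$ whenever $x\otimes e_b\in W$. Vanishing on the pair slice gives $\lambda_{2i-1}=\lambda_{2i}=0$. The points $(v_i,v_i)$ and $(v_i+e_{N_1},v_i)$ then force $\Psi(O_i)=0$. The number of points used is
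$$(N_2-2p)(N_1-1)+p(2N_1+2)=k+5p-N_2\le k.$$

Finally, we quantify the conclusion. The entries of $\widetilde Z=\det(M)Z$ are integer polynomials of degree at most $5k$. So the Gram determinant of $X\odot\widetilde Z$ is a nonzero integer polynomial of degree $O(k^2)$. By Lemma 6, it is typically at least $\exp(-O(k^2\log k))$.

Also, $|\det M|$ and $\|X\odot\widetilde Z\|$ are typically at most $\exp(O(k\log k))$. It follows that $\sigma(X\odot Z)\ge\exp(-O(k^2\log k))$. The same holds for $Y\odot Z$. Since $k\le r^2$, the proof is complete. ∎

### B.5 Proof of Theorem 1

Take $P\ge r$ from Lemma 5. We will choose $\eta=P^{-a_1}$, $\varepsilon=P^{-a_2}$ and $n\ge P^{4a_2}$. The absolute constant $a_1$ is chosen first, and then $a_2$.

By Markov's inequality, the following hold together with probability at least $1-1/(2r)$.

- The first $2r$ rows of $Y_0$ and of $Z_0$ have Frobenius norm at most $r^3$.
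- The matrices $Y_0^\top Y_0/n$ and $Z_0^\top Z_0/n$ are within $n^{-1/4}$ of $I$.

Assume these events and the event of Lemma 5.

**A regular decomposition of $T_0$.** By (4), $(X^\eta,Y^\eta)$ is within $P^{O(1)}\eta$ of $(X^0,Y^0)$, and its products lie in $W$. For large $a_1$, these products still form a basis of $W$, and $\|Z^\eta-Z^0\|\le P^{O(1)}\eta$. Hence $(X^\eta,Y^\eta,Z^\eta)$ is a $2P$-regular decomposition of $\widehat T$.

Since $\eta I\preceq D_\eta\preceq I$, the triple
$$\theta_*=(X_*,Y_*,Z_*)=(D_\eta X^\eta,\ D_\eta Y^\eta,\ Z^\eta)$$
is a $B$-regular decomposition of $T_0$, with $B=2P/\eta^2$. By (3) and (4), its columns satisfy
$$x_{*j}=T_0(\cdot,g_j,\zeta_j),\qquad y_{*j}=T_0(x_{*j},\cdot,\zeta_j). \tag{13}$$
Let $\Lambda=\operatorname{diag}(\|x_{*j}\|^2)$. Regularity gives $B^{-4}I\preceq\Lambda\preceq B^2I$.

**The first sweep.** Write $U\approx U'$ if $\|U-U'\|\le B^{O(1)}(\varepsilon+n^{-1/4})$, with an absolute exponent. The first update gives
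$$\widetilde X:=n^2X_1=T_{(1)}(Y_0\odot Z_0)\left(\frac{Y_0^\top Y_0}{n}\circ\frac{Z_0^\top Z_0}{n}\right)^{-1}\approx X_*,$$
by (13) and because $T$ is supported on the first $2r$ coordinates.

Consequently, $(\widetilde X^\top\widetilde X)\circ(Z_0^\top Z_0/n)\approx\Lambda$. This matrix is invertible for large $a_2$, and the second update gives
$$\widetilde Y:=\frac1nY_1\Lambda=T_{(2)}(\widetilde X\odot Z_0)\left((\widetilde X^\top\widetilde X)\circ\frac{Z_0^\top Z_0}{n}\right)^{-1}\Lambda\approx Y_*.$$

The matrices $\widetilde X$ and $\widetilde Y$ are column rescalings of $X_1$ and $Y_1$, so we may continue ALS from them. Since $\sigma(X_*\odot Y_*)\ge1/B$, the third update gives $\widetilde Z\approx Z_*$.

**All later sweeps.** For large $a_2$, the triple $(\widetilde X,\widetilde Y,\widetilde Z)$ is within $B^{-c_0}$ of $\theta_*$. By Lemma 4, the iterates converge and the error tends to $\|E\|=\varepsilon$. The error of ALS never increases, so it is at least $\varepsilon$ after every sweep.

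Since $\|T\|\le\sqrt r$, the theorem holds for any $Q\ge P^{4a_2}$. ∎
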